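\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic,algorithm}
\newtheorem{MyThe}{Theorem}
\newtheorem{MyCor}{Corollary}
\newtheorem{MyLem}{Lemma}
\newcommand{\td}{\tilde d}
\begin{document}

\title{Variance Reduction Needs Randomness in Every Dimension: Convergence Rate and Complexity of Deterministic Incremental Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized methods such as SAG (Stochastic Average Gradient) can minimize an average of $N$ losses much faster than FGD (Full Gradient Descent). Deterministic methods are known to be unable to beat accelerated FGD, but the known proof needs a dimension $d$ proportional to the total number of gradient evaluations. It does not cover large data sets with $N\geq d$, where one might hope to replace sampling by stratifying, clustering or reordering the data. We show that this is impossible in the worst case. For smooth strongly convex losses with condition number $\kappa$, and for all $N$ and $d$, every deterministic method needs
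$$\Omega\big(N\min\{\sqrt\kappa,\ d/\ln^3(2d)\}\ln(1/\varepsilon)\big)$$
component gradients to reach accuracy $\varepsilon$. Memory and computation are unrestricted. Full gradient methods match this bound up to a constant when $\sqrt\kappa\leq d/\ln^3(2d)$, and at high accuracy they match it up to $\mathcal O(\ln^3(2d))$ in all cases. For nonsmooth convex losses, it follows that the $\mathcal O(Nd\ln(1/\varepsilon))$ cost of cutting-plane methods is optimal among deterministic methods up to the same factor. The proof hides one hard problem from $N$ different query histories using only polylogarithmically many dimensions per pass over the data.

\medskip\noindent\textbf{Key words}: Incremental Gradient Method, Convergence Rate, Oracle Complexity, Strongly Convex, Stratification
\end{abstract}

\section{Introduction}\label{intro}

Training a model usually means minimizing an average of $N$ losses over $d$ parameters. A full gradient costs $N$ component gradients. It is therefore important to know when a method that looks at one loss at a time can converge linearly at a smaller total cost than full gradient methods.

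Random sampling achieves this. SAG \cite{sag}, SVRG \cite{svrg} and SAGA \cite{saga} need about $N+\kappa$ component gradients per digit of accuracy, and Katyusha \cite{katyusha} needs $N+\sqrt{N\kappa}$. Accelerated FGD needs $N\sqrt\kappa$, and cutting-plane methods need $Nd$.

Chen et al.\ \cite{ssag} proposed SSAG to exploit a second resource, the redundancy of a large data set. It divides the data into classes and keeps one gradient per class. Gradient coresets \cite{craig} and balanced orderings \cite{grab} have a similar motivation. When $N\gg d$ there is always redundancy of a kind, since at any point the full gradient is a convex combination of $d+1$ component gradients. Can a careful organization of the data then take the place of randomness?

Woodworth and Srebro \cite{ws} proved that deterministic methods need $N\sqrt\kappa$ gradients per digit, on problems whose dimension is of order $N\sqrt\kappa\ln(1/\varepsilon)$. Their construction spends one dimension on every query. If $N\geq d$, a single pass exhausts the space and the argument stops. We answer the question in the negative for all $N$ and $d$.

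Our contributions are the following.
\begin{itemize}
\item We construct a resisting oracle that withstands $k$ passes over the data in dimension $k\,\mathrm{polylog}(k)$, however large $N$ is (Theorem \ref{th:1}).
\item We bound the convergence rate of every deterministic method, for every $N$, $d$ and number of oracle calls (Theorem \ref{th:2}).
\item We deduce the deterministic complexity of smooth strongly convex, smooth convex and high-accuracy nonsmooth finite sums, up to a factor $\mathcal O(\ln^3(2d))$. In the ranges stated in Corollaries \ref{co:1} and \ref{co:2}, it is $N$ times the complexity of minimizing one function.
\end{itemize}

Section \ref{sec:2} gives the model and the resisting oracle. Section \ref{sec:3} reviews related work. Sections \ref{sec:4} and \ref{sec:5} state the two theorems and the complexity bounds. Section \ref{sec:6} discusses their scope, and Section \ref{sec:7} concludes. Both theorems are proved in the Appendix.

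\section{Balanced resisting oracle}\label{sec:2}

The problem is
\begin{equation}
\min_{W\in\mathbb R^d}J(W)=\frac1N\sum_{i=1}^NJ_i(W).
\end{equation}
A call to the oracle at $(i,W)$ returns $J_i(W)$ and $\nabla J_i(W)$. A \emph{deterministic method} chooses each call, and its output $\widehat W$, as an arbitrary function of the earlier answers. It knows the parameters of the problem class, including a bound $\|W^*\|\leq R$ on a minimizer. Its points need not lie in the span of past gradients.

We first consider quadratic losses, so that a query $(i,u)$ asks for a product $A_iu$. The oracle answers with its current matrix $A_i$. It may later add to $A_i$ a multiple of $nn^T$, provided that $n$ is orthogonal to the past queries \emph{to that component}. We keep these queries in a subspace $S_i$, and write $P_S$ for the orthogonal projector onto a subspace $S$.

We want the average matrix to contain the usual chain with links $v_j-v_{j+1}$. The subspaces $S_i$ may together span $\mathbb R^d$, so no link need be orthogonal to all of them. Instead, each component receives its own corrected copy of the link. The corrections sum to zero, and they lie in a common subspace $Z$ orthogonal to the chain. For a small $\lambda>0$ put
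\begin{equation}\label{eq:norm}
\|x\|_i^2=\|x\|^2+\lambda^{-2}\|P_{S_i}x\|^2 .
\end{equation}
We call a unit vector $v\perp Z$ \emph{ready} if there is a set of at most $N/8$ \emph{exceptional} indices with the following property. For every set $\mathcal I$ of $N/2$ other indices, there are $z_i\in Z$ such that
\begin{equation}\label{eq:ready}
\sum_{i\in\mathcal I}z_i=0,\qquad \|v+z_i\|_i\leq54\quad(i\in\mathcal I).
\end{equation}
We then write $y_i(v,\mathcal I)=(I-P_{S_i})(v+z_i)$. Here $S_i$ and $Z$ always mean the subspaces \emph{at the time when $v$ was chosen}. The property must hold for every $\mathcal I$, because the method decides which components to query after it has seen $v$.

Algorithm \ref{alg} describes the oracle. Throughout, $\omega=5\cdot10^{-6}$. The frozen indices and the final weight $t$ are used in the proof of Theorem \ref{th:2}.

\begin{algorithm}[h]
\caption{Balanced resisting oracle with $k$ rounds}\label{alg}
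\begin{algorithmic}[1]
\STATE Parameters: $\mu$, $\lambda$, a unit vector $v_1$, at most $N/8$ frozen indices
\STATE set $Z=\{0\}$, and $A_i=\mu I$, $S_i=\{0\}$ for all $i$; then $v_1$ is ready
\FOR{$j=1,\dots,k$}
\STATE answer $N/8$ queries $(i,u)$ by $A_iu$, each time adding $u$ to $S_i$
\STATE if $j<k$, enlarge $Z$ and choose a ready $v_{j+1}$ by Lemma \ref{lem:2}
\STATE choose a set $\mathcal I_j$ of $N/2$ indices that are not frozen, were not queried in this round, and are not exceptional for $v_j$ or (if $j<k$) for $v_{j+1}$
\FOR{$i\in\mathcal I_j$}
\STATE if $j<k$, set $n_{ij}=y_i(v_j,\mathcal I_j)-y_i(v_{j+1},\mathcal I_j)$
\STATE if $j=k$, set $n_{ij}=\sqrt t\,y_i(v_k,\mathcal I_k)$, with a common $t\in[0,1]$
\STATE $A_i=A_i+2\omega\,n_{ij}n_{ij}^T$, and add $n_{ij}$ to $S_i$
\ENDFOR
\ENDFOR
\STATE return the matrices, denoted $A_i(t)$
\end{algorithmic}
\end{algorithm}

\section{Related Work}\label{sec:3}

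\subsection{FGD and cutting-plane methods}
For a single function, accelerated gradient descent \cite{nesterov} halves the distance to the minimizer in $\mathcal O(\sqrt\kappa)$ steps. The center of gravity method reduces the objective gap by a factor $\varepsilon$ in $\mathcal O(d\ln(1/\varepsilon))$ steps \cite{ny}. Lower bounds for one function go back to \cite{ny}, and a recent preprint \cite{alldim} gives matching bounds for smooth functions in all dimensions. These bounds do not gain a factor $N$ on finite sums, as the randomized methods show.

\subsection{SAG, SVRG, SAGA and SSAG}
The first three methods \cite{sag,svrg,saga} combine sampled gradients with gradients computed earlier. SSAG \cite{ssag} applies the SAG update to $C$ classes, and a linear rate depending on $C$ but not on $N$ is stated for it. That statement needs exact class gradients. Suppose that each class consists of the losses $\frac12(W-1)^2$ and $\frac12(W+1)^2$ in equal numbers. With batch size one and step size $h$, every iteration adds an independent error $\pm h/C$. Hence $E|W^{k+1}-W^*|^2\geq(h/C)^2$ for all $k$.

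\subsection{Deterministic incremental methods}
IAG \cite{iag} and DIAG \cite{diag} converge linearly with a cyclic order, and DIAG has a better worst-case guarantee than unaccelerated FGD. Dong et al.\ \cite{dong} minimize a sum whose $i$th term depends on $d_i$ coordinates with $\tilde{\mathcal O}(\sum_id_i\ln(1/\varepsilon))$ calls. For $d_i=d$ this is again the cutting-plane cost. Placing hard functions on disjoint coordinates shows that $\sum_id_i$ can be necessary, but it gives only $d\ln(1/\varepsilon)$ in terms of the ambient dimension.

\subsection{Lower bounds for finite sums}
Agarwal and Bottou \cite{ab} proved a deterministic lower bound of order $N+\sqrt{N\kappa}\ln(1/\varepsilon)$ in unrestricted dimension. Arjevani and Shamir \cite{as} obtained bounds of this order in a dimension that does not grow with the number of iterations, for a restricted class of oblivious methods.

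The closest result is Theorem 4 of Woodworth and Srebro \cite{ws}, described above. We take from them the idea of placing the next link in the components that were not queried in the current round. They also hide links by near-orthogonality of random vectors. That device leaves errors of order $d^{-1/2}$, whereas a chain of length $k$ tolerates errors of order $1/k$. The corrections (\ref{eq:ready}) are what allow $k$ to be close to $d$.

Our tools are the tridiagonal quadratic of \cite{nesterov}, a matrix normalization in the style of Tyler \cite{tyler} and Forster \cite{forster}, and a determinant potential like that of online row sampling \cite{cmp}.

\section{General result on sums of matrices}\label{sec:4}

For orthonormal $v_1,\dots,v_k$ define the chain matrix
$$D(t)=\sum_{j<k}(v_j-v_{j+1})(v_j-v_{j+1})^T+t\,v_kv_k^T .$$
The first theorem says that after $kN/8$ queries the average matrix is close to a chain of length $k$ whose last weight is still undecided.

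\begin{MyThe}\label{th:1}
Let $N$ be a multiple of $8$, $0<\mu\leq\frac14$, $0<\lambda\leq1$ and $s=\lceil64\ln(4d)\rceil$. Suppose that $k=1$ or that
\begin{equation}\label{eq:dim}
d\geq10^4\,k\,(s+1)\ln(1+\lambda^{-2}).
\end{equation}
Then Algorithm \ref{alg} can be carried out against any sequence of queries, the vectors $v_1,\dots,v_k$ are orthonormal, and the following hold for all $t\in[0,1]$.
\begin{itemize}
\item[(a)] $\mu I\preceq A_i(t)\preceq\frac12I$, and $A_i(t)=\mu I$ if $i$ is frozen.
\item[(b)] If $(i,u)$ was answered with the matrix $A$, then every later value $A'$ of $A_i$ satisfies $A'\succeq A$ and $A'u=Au$.
\item[(c)] There is $M(t)\succeq0$ with $M(t)v_j=0$ for all $j$ such that
$$\Big\|\frac1N\sum_iA_i(t)-\mu I-\omega D(t)-M(t)\Big\|\leq k\lambda .$$
\end{itemize}
\end{MyThe}

The data size $N$ does not appear in (\ref{eq:dim}). The matrix $M(t)$ comes from the variance of the corrections. It acts only on $Z$, so it does not disturb the chain.

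\section{Convergence and Complexity Analysis of Deterministic Methods}\label{sec:5}

We use the usual assumptions on every loss.
\begin{itemize}
\item $A1)$ Each $\nabla J_i$ is $L$-Lipschitz on $\mathbb R^d$.
\item $A2)$ Each $J_i$ is $\mu$-strongly convex on $\mathbb R^d$.
\end{itemize}
Put
$$\kappa=\frac L\mu,\qquad \td=\frac{d}{\ln^3(2d)},\qquad m=\min\{\sqrt\kappa,\td\}.$$
Note that $\td>1/3$ for all $d\geq1$. All constants below, including those in $\mathcal O$, $\Omega$ and $\Theta$, are absolute.

\subsection{Convergence rate}

\begin{MyThe}\label{th:2}
There are constants $c_1,c_2>0$ with the following property. Let $N,d\geq1$, $\kappa\geq5$, $R>0$ and $T\geq0$. For every deterministic method that makes at most $T$ oracle calls, there are losses satisfying $A1)$, $A2)$, $\|W^*\|\leq R$ and $\|\nabla J_i(0)\|\leq3LR$ on which
$$\|\widehat W-W^*\|\geq c_1R\exp\Big(-\frac{c_2T}{Nm}\Big).$$
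\end{MyThe}

Thus no deterministic method has a worst-case linear rate better than $1-\mathcal O(\frac1{Nm})$ per call. The dimension stays fixed as $T\to\infty$. For $T$ up to a constant multiple of $Nm\ln(2+m)$, the hard losses are quadratic. They cannot be quadratic for all $T$, since $N(d+1)$ calls determine $N$ quadratics. For larger $T$ we repeat the construction at smaller and smaller scales.

\subsection{Complexity}

\begin{MyCor}\label{co:1}
Let $\kappa\geq5$, and let $\varepsilon$ be below a small constant. The least number $T(\varepsilon)$ of calls with which a deterministic method guarantees $\|\widehat W-W^*\|\leq\varepsilon R$ under $A1)$ and $A2)$ satisfies
$$\Omega\Big(Nm\ln\frac1\varepsilon\Big)\leq T(\varepsilon)\leq\mathcal O\Big(N\min\Big\{\sqrt\kappa\ln\frac1\varepsilon,\ d\ln\frac\kappa\varepsilon\Big\}\Big).$$
In particular $T(\varepsilon)=\Theta(N\sqrt\kappa\ln(1/\varepsilon))$ if $\sqrt\kappa\leq\td$. For $\varepsilon\leq1/\kappa$ the two bounds always agree up to $\mathcal O(\ln^3(2d))$.
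\end{MyCor}
\begin{proof}
Take logarithms in Theorem \ref{th:2}. For the upper bounds, use full gradients in restarted accelerated gradient descent, or in the center of gravity method on the ball of radius $R$. The latter must reduce the gap from $2LR^2$ to $\mu\varepsilon^2R^2/2$.
\end{proof}

\begin{MyCor}\label{co:2}
Consider deterministic methods that guarantee $J(\widehat W)-J(W^*)\leq\xi$.
\begin{itemize}
\item[(a)] For convex losses satisfying $A1)$, they need $\Omega(N\td\ln(1+K/\td))$ calls whenever $K=\sqrt{LR^2/\xi}$ exceeds a constant.
\item[(b)] For convex $G$-Lipschitz losses on the ball of radius $R$, with a subgradient oracle, they need $\Omega(N\td\ln(GR/\xi))$ calls whenever $GR/(\xi d^3)$ exceeds a constant.
\end{itemize}
\end{MyCor}
\begin{proof}
For every $\kappa\geq5$, Theorem \ref{th:2} and strong convexity give
$$T\geq\frac{Nm}{c_2}\ln\frac{c_1K}{\sqrt{2\kappa}} .$$
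Take $\sqrt\kappa=\min\{c_1K/4,\,7\td\}$, so that $\kappa\geq5$ and $m\geq\sqrt\kappa/7$. If the first term is the smaller one, then $T=\Omega(NK)$. Otherwise $T=\Omega(N\td\ln(1+K/\td))$. Since $K\geq\td\ln(1+K/\td)$, this proves (a). The hard losses are $4LR$-Lipschitz on the ball, so (b) follows with $L=G/(4R)$.
\end{proof}

Up to $\mathcal O(\ln^3(2d))$, part (a) is $N$ times the complexity $d\ln(1+K/d)$ of one smooth function \cite{alldim}, and part (b) is the cost of the center of gravity method.

\section{Further Discussion}\label{sec:6}

Theorem \ref{th:2} covers IAG, DIAG and cyclic versions of SAG, SVRG and SAGA. It also covers every deterministic rule that builds strata, coresets or orderings from the observed values and gradients. Class labels fixed in advance do not help, unless further assumptions tie the labels to the losses.

The gap to randomized methods is large even when $N\gg d$. Take $\kappa=\td^2\geq5$, $N\geq\kappa$ and $\varepsilon\leq1/\kappa$. Then SAG and SVRG need $\mathcal O(\ln(1/\varepsilon))$ passes, while every deterministic method needs $\Omega(\td\ln(1/\varepsilon))$ passes for small $\varepsilon$.

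Proximal steps do not help either. Asked for the minimizer $y$ of $J_i(y)+\frac\beta2\|y-W\|^2$, the oracle computes it for the current $J_i$ and records a gradient query at $y$. The gradient at $y$ never changes afterwards, so the answer stays correct.

The result has two limitations. We do not know whether the factor $\ln^3(2d)$ can be removed, and we have not optimized the constants. Also, the bounds concern general losses. They do not apply to restricted families such as linear prediction, where one nonzero gradient reveals the direction of a data point.

\section{Conclusion}\label{sec:7}

We constructed a resisting oracle whose dimension depends on the number of passes and not on the number of queries. It shows that, up to polylogarithmic factors in $d$, the best deterministic way to minimize a convex finite sum to high accuracy is to compute full gradients. The worst-case gain of variance reduction therefore depends on randomness, however many examples there are per parameter.

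\section*{Appendix}

\subsection*{A Proof of Theorem \ref{th:1}}

\subsubsection*{A.1 Preliminary notations}
Let $a=(a_1,\dots,a_s)$ and $i$ be independent uniform indices in $\{1,\dots,N\}$, and put $S_a=S_{a_1}+\dots+S_{a_s}$. Randomness is used only to prove that suitable choices exist. Each round adds at most $N/8+N/2$ vectors to the subspaces, so at all times
\begin{equation}\label{eq:avg}
E_i\dim S_i\leq2k .
\end{equation}

For subspaces $S$ and $Z$ define
\begin{align*}
\Phi(S,Z)&=\ln\det(I+\lambda^{-2}P_SP_ZP_S)=\ln\det(I+\lambda^{-2}P_ZP_SP_Z),\\
\Gamma(S,Z)&=P_S(\lambda^2I+P_SP_ZP_S)^{-1}P_S .
\end{align*}
The two expressions show that $\Phi$ is nondecreasing in each subspace, and
\begin{equation}\label{eq:phi}
0\leq\Phi(S,Z)\leq\dim S\cdot\ln(1+\lambda^{-2}).
\end{equation}
For a unit vector $g\perp Z$, the matrix determinant lemma gives
\begin{equation}\label{eq:inc}
\Phi(S,Z+\mathbb Rg)-\Phi(S,Z)=\ln(1+g^T\Gamma(S,Z)g).
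\end{equation}
For any $v$, put $x=\Gamma(S,Z)v\in S$ and $w=-P_Zx$. Then $P_S(v+w)=\lambda^2x$, so that
\begin{equation}\label{eq:ridge}
w\in Z,\qquad\|w\|^2+\lambda^{-2}\|P_S(v+w)\|^2=v^T\Gamma(S,Z)v .
\end{equation}

We use two known facts.
\begin{itemize}
\item (Matrix Chernoff bound \cite{tropp}.) If $X_1,\dots,X_s$ are independent symmetric matrices of size at most $d$, with $0\preceq X_l\preceq I$ and $\sum_lEX_l=\nu I$, then $\sum_lX_l\succeq\frac\nu2I$ with probability at least $1-de^{-\nu/8}$.
\item Let $\Gamma\succeq0$, and let $g$ be uniform on the unit sphere of a subspace $Y$. Then $g^T\Gamma g$ has mean $\tau=\mathrm{tr}(P_Y\Gamma)/\dim Y$ and second moment at most $3\tau^2$. By the Paley--Zygmund inequality it is at least $\tau/2$ with probability at least $1/12$.
\end{itemize}

\subsubsection*{A.2 Outline of the proof}
By (\ref{eq:inc}) and (\ref{eq:ridge}), a new direction either has a short correction for most components, or adding it to $Z$ raises a bounded potential. This gives corrections, but their mean need not vanish. Lemma \ref{lem:1} finds $s$ components such that a vector which is short for them can be distributed over \emph{any} half of the components. Lemma \ref{lem:2} makes the corrections short for these $s$ components too, and then cancels their mean.

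\subsubsection*{A.3 Important lemmas}

\begin{MyLem}\label{lem:1}
Let $\|\cdot\|_1,\dots,\|\cdot\|_N$ be Euclidean norms on a space $Z$ of dimension at most $d$. With probability at least $3/4$, the tuple $a$ has the following property. For every $w\in Z$ and every set $\mathcal I$ of at least $N/2$ indices, there are $w_i\in Z$ with
$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}w_i=w,\qquad\|w_i\|_i\leq8\max_l\|w\|_{a_l}.$$
\end{MyLem}
\begin{proof}
Assume $Z\neq\{0\}$ and fix coordinates on $Z$. Write $\|w\|_i^2=w^TB_i^{-1}w$ with $B_i\succ0$, and consider
$$Q\mapsto E_i\ln\det(Q+B_i)-\tfrac18\ln\det Q,\qquad Q\succ0 .$$
Choose $b>0$ with $B_i\succeq bI$ for all $i$. The function is at least the sum of $\ln(q+b)-\frac18\ln q$ over the eigenvalues $q$ of $Q$. This expression is bounded below and tends to infinity as $q\to0$ or $q\to\infty$. So a minimizer $Q$ exists. Its stationarity condition reads
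$$E_iX_i=\tfrac18I,\qquad\text{where }X_i=Q^{1/2}(Q+B_i)^{-1}Q^{1/2}\text{ and }0\prec X_i\preceq I .$$

Fix $x\neq0$ and put $y=Q^{1/2}x$. If $x^TB_ix\leq x^TQx$, then by the Cauchy--Schwarz inequality
$$y^TX_iy\geq\frac{\|y\|^4}{y^TX_i^{-1}y}=\frac{\|y\|^4}{x^T(Q+B_i)x}\geq\frac{\|y\|^2}2 .$$
This can happen for at most $N/4$ indices, hence for at most half of $\mathcal I$. Therefore
\begin{equation}\label{eq:quant}
\sqrt{x^TQx}\leq\frac2{|\mathcal I|}\sum_{i\in\mathcal I}\sqrt{x^TB_ix}\qquad\text{for all }x\text{ and }\mathcal I .
\end{equation}

With probability at least $1-de^{-s/64}\geq3/4$ we have $\sum_lX_{a_l}\succeq\frac s{16}I$. In that case
$$\sum_lB_{a_l}^{-1}\succeq\sum_l(Q+B_{a_l})^{-1}\succeq\frac s{16}Q^{-1}.$$
So $w^TQ^{-1}w\leq16\rho^2$, where $\rho=\max_l\|w\|_{a_l}$. By (\ref{eq:quant}), for all $x$,
$$w^Tx\leq4\rho\sqrt{x^TQx}\leq\frac{8\rho}{|\mathcal I|}\sum_{i\in\mathcal I}\sqrt{x^TB_ix}.$$
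The right side is the support function of the Minkowski average of the balls $\{\|\cdot\|_i\leq8\rho\}$, $i\in\mathcal I$. This set is compact and convex, so it contains $w$.
\end{proof}

\begin{MyLem}\label{lem:2}
Assume (\ref{eq:dim}). In each round $j<k$, one can enlarge $Z$, keeping it orthogonal to $v_1,\dots,v_j$, so that there is a ready vector orthogonal to $v_1,\dots,v_j$.
\end{MyLem}
\begin{proof}
Let $Y$ be the orthogonal complement of $Z+\mathrm{span}(v_1,\dots,v_j)$. Define
$$\Psi=E_{a,i}\,\Phi(S_a+S_i,Z),\qquad\Gamma_{a,i}=\Gamma(S_a+S_i,Z),\qquad\tau_{a,i}=\frac{\mathrm{tr}(P_Y\Gamma_{a,i})}{\dim Y}.$$

\noindent\textbf{Step 1: Enlarging $Z$.}
Suppose that $\Pr_{a,i}(\tau_{a,i}>1)>1/64$. By (\ref{eq:inc}), adding a uniform unit vector $g\in Y$ to $Z$ raises $\Psi$ in expectation by at least
$$\frac1{64}\cdot\frac1{12}\ln\frac32>\frac1{2000}.$$
Add a vector $g$ that achieves this, update $Y$, and repeat.

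The potential $\Psi$ never decreases during Algorithm \ref{alg}, since $Z$ and all $S_i$ only grow. By (\ref{eq:avg}) and (\ref{eq:phi}) it never exceeds $2k(s+1)\ln(1+\lambda^{-2})$. So by (\ref{eq:dim}) at most $0.4d$ vectors are added to $Z$ in the whole run. In particular $\dim Y\geq0.6d-k\geq d/2$ at all times, and the repetition stops with $\Pr_{a,i}(\tau_{a,i}>1)\leq1/64$.

\medskip\noindent\textbf{Step 2: Choosing $v$.}
By Markov's inequality and Lemma \ref{lem:1}, each of the following fails with probability at most $1/4$ over $a$:
\begin{itemize}
\item at most $N/16$ indices $i$ have $\tau_{a,i}>1$;
\item $\dim S_a\leq8ks$;
\item the property of Lemma \ref{lem:1} holds for the norms (\ref{eq:norm}) restricted to $Z$.
\end{itemize}
Fix a tuple $a$ satisfying all three. Since $8ks\leq d/4$, the space $Y\cap S_a^\perp$ has at least half the dimension of $Y$. A uniform unit vector $v$ in it therefore satisfies $E_v\,v^T\Gamma_{a,i}v\leq2\tau_{a,i}$. Fix such a unit vector with
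$$\sum_{i:\,\tau_{a,i}\leq1}v^T\Gamma_{a,i}v\leq2N .$$
Call $i$ exceptional if $\tau_{a,i}>1$ or $v^T\Gamma_{a,i}v>32$. There are at most $N/8$ such indices.

\medskip\noindent\textbf{Step 3: Balancing the corrections.}
Let $\mathcal I$ consist of $N/2$ other indices. For $i\in\mathcal I$, (\ref{eq:ridge}) gives $w_i\in Z$ with
$$\|w_i\|^2+\lambda^{-2}\|P_{S_a+S_i}(v+w_i)\|^2\leq32 .$$
Since $v\perp Z$, this gives $\|v+w_i\|_i^2\leq33$. Since $v\perp S_a$, it also gives $\|w_i\|_{a_l}^2\leq32$ for every $l$. So the mean $w$ of the $w_i$ has $\|w\|_{a_l}\leq6$ for every $l$. By Lemma \ref{lem:1}, $w$ is also the mean over $\mathcal I$ of vectors $w_i'\in Z$ with $\|w_i'\|_i\leq48$. The vectors $z_i=w_i-w_i'$ satisfy (\ref{eq:ready}).
\end{proof}

\subsubsection*{A.4 The main proof}
\begin{proof}
Lemma \ref{lem:2} supplies the vectors $v_j$. They are orthonormal and orthogonal to the final $Z$. The sets $\mathcal I_j$ exist because at most four sets of size at most $N/8$ are excluded.

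Let $i\in\mathcal I_j$. The vector $n_{ij}$ is orthogonal to $S_i$ as it was when $v_j$ was chosen. That subspace contains the queries to $i$ from the rounds before $j$, and there are none in round $j$. This proves (b).

The same subspace contains $n_{il}$ for $l\leq j-2$. So for fixed $i$ the vectors $n_{ij}$ with even $j$ are mutually orthogonal, and so are those with odd $j$. Each has norm at most $108$. Hence
$$\sum_j2\omega\,n_{ij}n_{ij}^T\preceq4\omega\cdot108^2I\preceq\tfrac14I,$$
which proves (a).

Put $e_j=v_j-v_{j+1}$ for $j<k$, and $e_k=\sqrt t\,v_k$. By (\ref{eq:norm}) and (\ref{eq:ready}), there are $z_{ij}\in Z$ with
$$\sum_{i\in\mathcal I_j}z_{ij}=0,\qquad\|e_j+z_{ij}\|\leq108,\qquad\|n_{ij}-e_j-z_{ij}\|\leq108\lambda .$$
Replacing every $n_{ij}$ by $e_j+z_{ij}$ changes $\frac1N\sum_iA_i(t)$ by at most $k\omega\cdot216\cdot108\lambda\leq k\lambda$ in norm. After this replacement the cross terms cancel, and the average becomes
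$$\mu I+\omega\sum_je_je_j^T+\frac{2\omega}N\sum_j\sum_{i\in\mathcal I_j}z_{ij}z_{ij}^T .$$
The middle term is $\omega D(t)$. Taking the last term as $M(t)$ proves (c).
\end{proof}

\subsection*{B Proof of Theorem \ref{th:2}}

\subsubsection*{B.1 Preliminary notations}
A method for $N$ losses with $T$ calls gives a method for $8N$ losses with $8T$ calls, by averaging the losses in groups of eight. These averages inherit all the assumptions. So we may assume that $8$ divides $N$.

We build losses with condition number $\kappa'\in[5,\kappa]$, chosen below. By rescaling the variable and the losses, it suffices to work with
$$\mu=\frac1{\kappa'-1}\leq\frac14,\qquad L=1+\mu,$$
and with any convenient $R$. For a number $k$ of rounds, define $\theta>0$ by $\cosh\theta=1+\mu/\omega$, and put
\begin{equation}\label{eq:par}
\gamma=\frac{e^{-\theta k}}{4\sqrt k},\qquad\lambda=\frac{\mu\gamma}{4k},\qquad\delta=\frac{\mu\gamma}8 .
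\end{equation}
We have $\theta\leq\sqrt{2\mu/\omega}=\mathcal O(1/\sqrt{\kappa'})$. So for $k\leq\lceil\sqrt{\kappa'}\ln\kappa'\rceil$, the three numbers in (\ref{eq:par}) are at least $(\kappa')^{-\mathcal O(1)}$. The right side of (\ref{eq:dim}) is then $\mathcal O(\sqrt{\kappa'}\ln^2\kappa'\ln(2d))$. Hence (\ref{eq:dim}) holds if $\sqrt{\kappa'}\leq c_0\td$, for a small constant $c_0$.

If $(c_0\td)^2\geq5$, take $\kappa'=\min\{\kappa,(c_0\td)^2\}$ and $k_*=\lceil\sqrt{\kappa'}\ln\kappa'\rceil$. Otherwise take $\kappa'=5$ and $k_*=1$. In both cases Theorem \ref{th:1} applies for every $k\leq k_*$, and
\begin{equation}\label{eq:k}
\sqrt{\kappa'}=\Theta(m),\qquad k_*=\Theta(\sqrt{\kappa'}\ln\kappa'),\qquad k_*\leq\kappa' .
\end{equation}

For a finite convex function $h$, let $\hat h(W)=\min_p\{h(p)+\frac12\|W-p\|^2\}$ be its Moreau envelope. We call the minimizer $p$ the \emph{proximal point} of $W$. The function $\hat h$ is convex, and its gradient $W-p$ is $1$-Lipschitz. The definition gives at once:
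\begin{itemize}
\item[$(*)$] If $h'\geq h$ is convex and $h'(p)=h(p)$ at the proximal point $p$ of $W$, then replacing $h$ by $h'$ changes neither $p$, $\hat h(W)$ nor $\nabla\hat h(W)$.
\end{itemize}

\subsubsection*{B.2 Important lemma}

\begin{MyLem}\label{lem:3}
Let $D(t)$ and $M(t)$ be as in Theorem \ref{th:1}. Suppose that $H(t)\succeq\mu I$ and $b\in\mathbb R^d$ satisfy, for all $t\in[0,1]$,
$$\|H(t)-2\mu I-\omega D(t)-M(t)\|+\|b-\mu v_1\|\leq\mu\gamma/2 .$$
Then $u(t)=H(t)^{-1}b$ satisfies
$$\|u(t)\|\leq\min\{1,\,e^{\theta k/2}/\sqrt k\},\qquad\|u(0)-u(1)\|\geq\gamma .$$
\end{MyLem}
\begin{proof}
Let $\bar u(t)=\mu(2\mu I+\omega D(t))^{-1}v_1=\sum_j\bar u_j(t)v_j$. Then $\|\bar u(t)\|\leq\frac12$ and $M(t)\bar u(t)=0$. So $\|H(t)\bar u(t)-b\|\leq\mu\gamma/2$, and
\begin{equation}\label{eq:pert}
\|u(t)-\bar u(t)\|\leq\gamma/2 .
\end{equation}
Summing the coordinates of the equation for $\bar u(t)$ gives
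\begin{equation}\label{eq:sum}
2\mu\sum_j\bar u_j(t)+t\omega\bar u_k(t)=\mu .
\end{equation}
The coordinates solve $\bar u_{j-1}+\bar u_{j+1}=2\cosh\theta\cdot\bar u_j$ for $1\leq j\leq k$. The boundary conditions are $\omega(\bar u_0-\bar u_1)=\mu$, together with $\bar u_{k+1}=0$ if $t=1$, or $\bar u_{k+1}=\bar u_k$ if $t=0$.

For $t=1$ the solution is proportional to $\sinh(\theta(k+1-j))$, and
$$\bar u_k(1)=\frac\mu\omega\cdot\frac{\cosh(\theta/2)}{\cosh(\theta(k+\frac12))}\geq\frac\mu\omega e^{-\theta k}.$$
By (\ref{eq:sum}), $\sum_j(\bar u_j(0)-\bar u_j(1))\geq\frac12e^{-\theta k}$. Hence $\|\bar u(0)-\bar u(1)\|\geq2\gamma$.

For $t=0$ the solution is proportional to $\cosh(\theta(k+\frac12-j))$, and its coordinates sum to $\frac12$. So $\bar u_1(0)\leq e^{\theta k}\bar u_k(0)\leq e^{\theta k}/(2k)$. For every $t$ we have $2\mu\|\bar u(t)\|^2\leq\mu\bar u_1(t)$, and $\bar u_1(t)\leq\bar u_1(0)$ because $D(t)\succeq D(0)$. Thus $\|\bar u(t)\|\leq e^{\theta k/2}/(2\sqrt k)$. The lemma now follows from (\ref{eq:pert}).
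\end{proof}

\subsubsection*{B.3 The main proof}
\begin{proof}
If the method stops early, we complete the remaining rounds with arbitrary queries.

\medskip\noindent\textbf{Step 1: The case $T\leq k_*N/8$.}
Take $k=\max\{1,\lceil8T/N\rceil\}$ and $R=e^{\theta k/2}/\sqrt k$. Run Algorithm \ref{alg} with no frozen index, and answer according to
$$J_i(W)=\frac\mu2\|W-v_1\|^2+\frac12W^TA_iW .$$
By Theorem \ref{th:1}, both $t=0$ and $t=1$ give losses that satisfy $A1)$ and $A2)$ and agree with all answers. Also $\|\nabla J_i(0)\|=\mu\leq R$ by (\ref{eq:k}). By Lemma \ref{lem:3}, the two minimizers have norm at most $R$ and are at least $\gamma$ apart. For one of them,
$$\|\widehat W-W^*\|\geq\gamma/2=\tfrac18e^{-3\theta k/2}R .$$
Since $\theta k=\mathcal O(1+T/(Nm))$, the theorem holds in this case.

\medskip\noindent\textbf{Step 2: The invariant for larger $T$.}
Now take $k=k_*$ and $R=1$. We use losses
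$$J_i(W)=\frac\mu2\|W\|^2+\hat h_i(W),$$
which satisfy $A1)$ and $A2)$ for all finite convex $h_i$. The queries are divided into stages of $kN/8$. At the start of a stage, let $W^\circ$ minimize the current $J$, and let $p_i$ be its proximal point for $h_i$. We maintain a radius $r$ such that
\begin{itemize}
\item[(I1)] on the ball $B(p_i,r)$, $h_i$ is a quadratic with Hessian $\mu I\preceq H_i\preceq I$;
\item[(I2)] at most $\delta N$ past queries have their point in $B(W^\circ,2r)$.
\end{itemize}
Initially $h_i(p)=\frac\mu2\|p\|^2$, $W^\circ=p_i=0$ and $r=1$.

\medskip\noindent\textbf{Step 3: Inserting a new problem.}
Freeze the indices of the queries in (I2). There are at most $\delta N\leq N/8$ of them, and their functions do not change in this stage. Fix a unit vector $v_1$ and put $\sigma=\mu r/26$. For $\mu I\preceq A\preceq\frac12I$ define
$$\tilde A=(I-A)^{-1}-I,\qquad\varphi_A(q)=\min_x\Big\{\frac12x^T\tilde Ax+4\|q-x\|\Big\}.$$
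Then $\mu I\preceq\tilde A\preceq I$. The function $\varphi_A$ is convex, it satisfies $0\leq\varphi_A(q)\leq4\|q\|$, and it equals $\frac12q^T\tilde Aq$ for $\|q\|\leq4$. Let $\ell_i$ be the tangent of $h_i$ at $p_i$. For every unfrozen $i$, replace $h_i$ by
\begin{equation}\label{eq:new}
h_i^{A_i}(p)=\max\Big\{h_i(p),\ \ell_i(p)+5\sigma^2+\sigma^2\varphi_{A_i}\Big(v_1+\frac{p-p_i}\sigma\Big)\Big\},
\end{equation}
where $A_i$ is the current matrix in a new run of Algorithm \ref{alg}.

Write $\zeta=\|p-p_i\|$. If $\zeta\geq r$, then (I1) and convexity give $h_i-\ell_i\geq\mu r\zeta/2=13\sigma\zeta$. The second entry of (\ref{eq:new}) exceeds $\ell_i$ by at most $9\sigma^2+4\sigma\zeta\leq13\sigma\zeta$. So $h_i^{A_i}=h_i$ there. If $\zeta\leq3\sigma$, then $h_i-\ell_i\leq\frac92\sigma^2$. So on $B(p_i,3\sigma)$ the function $h_i^{A_i}$ equals the second entry, which is a quadratic with Hessian $\tilde A_i$.

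The answers from earlier stages stay correct. Indeed, suppose that a past query $(i,W)$ has its proximal point $p$ at distance less than $r$ from $p_i$. Then $W-W^\circ=(I+H_i)(p-p_i)$ has norm less than $2r$, so $i$ is frozen. For unfrozen $i$ we can therefore apply $(*)$.

A new query $(i,W)$ is answered from the current function. If $i$ is frozen, we pass $(i,0)$ to Algorithm \ref{alg}. Otherwise let $p$ be the proximal point of $W$, and let $x$ attain the minimum in $\varphi_{A_i}(q)$ at $q=v_1+(p-p_i)/\sigma$. We pass $(i,u)$ with $u=(I-A_i)^{-1}x$. By Theorem \ref{th:1}(b), every later matrix $A'$ satisfies $\tilde A'\succeq\tilde A_i$ and $\tilde A'x=u-x=\tilde A_ix$. Thus $\varphi_{A'}\geq\varphi_{A_i}$, with equality at $q$. By $(*)$ the new answer also stays correct.

\medskip\noindent\textbf{Step 4: The new minimizer.}
At the end of the stage, every $t\in[0,1]$ gives losses that agree with all answers. Put
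$$F=\frac1N\sum_{i\text{ frozen}}H_i(I+H_i)^{-1},\qquad H(t)=\mu I+F+\frac1N\sum_{i\text{ unfrozen}}A_i(t),\qquad b=(\mu I+F)v_1 .$$
Then $H(t)\succeq\mu I$ and $\|b-\mu v_1\|\leq\delta$. Also $H(t)$ differs from $\mu I+\frac1N\sum_iA_i(t)$ by at most $\delta$ in norm. Since $k\lambda+2\delta=\mu\gamma/2$, Lemma \ref{lem:3} applies to $u=u(t)=H(t)^{-1}b$. We claim that the new minimizer is
$$W(t)=W^\circ+\sigma(u-v_1).$$
Let $g_i=W^\circ-p_i$, which is the gradient of $\ell_i$. Consider the points and vectors
$$\begin{array}{lll}
p_i'=p_i+\sigma((I-A_i(t))u-v_1),&g_i'=g_i+\sigma A_i(t)u&(i\text{ unfrozen}),\\[2pt]
p_i'=p_i+\sigma(I+H_i)^{-1}(u-v_1),&g_i'=g_i+\sigma H_i(I+H_i)^{-1}(u-v_1)&(i\text{ frozen}).
\end{array}$$
Since $\|u\|\leq1$, each $p_i'$ lies in $B(p_i,2\sigma)$. By Step 3 and (I1), $g_i'$ is the gradient of the new $i$th function at $p_i'$. Moreover $p_i'+g_i'=W(t)$, so $p_i'$ is the proximal point of $W(t)$. Using $\mu W^\circ+\frac1N\sum_ig_i=0$, we obtain
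$$\nabla J(W(t))=\mu W(t)+\frac1N\sum_ig_i'=\sigma(H(t)u-b)=0 .$$
This proves the claim. The curve $W(t)$ is continuous, it lies in $B(W^\circ,2\sigma)$, and its endpoints are at least $\sigma\gamma$ apart.

\medskip\noindent\textbf{Step 5: Restoring the invariant.}
Let $\nu=\lceil k/\delta\rceil$ and $r'=\sigma\gamma/(5\nu)$. The curve contains $\nu$ points at mutual distance at least $\sigma\gamma/\nu$. The balls of radius $2r'$ around them are disjoint and lie in $B(W^\circ,2r)$. That ball contains at most $\delta N+kN/8\leq kN$ queries. So one of the small balls contains at most $\delta N$ queries, and we fix the corresponding $t$. This gives (I2) with radius $r'$. Property (I1) holds because $B(p_i',r')\subset B(p_i,3\sigma)$. Thus each stage multiplies the radius by
$$\rho=\frac{\mu\gamma}{130\nu}\geq(\kappa')^{-\mathcal O(1)}.$$

\medskip\noindent\textbf{Step 6: The final bound.}
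The method ends within $n=\lceil8T/(k_*N)\rceil\leq16T/(k_*N)$ stages. In stage $n$ we choose instead the $t\in\{0,1\}$ for which $W(t)$ is farther from $\widehat W$. By (\ref{eq:k}),
$$\|\widehat W-W^*\|\geq\frac{\sigma\gamma}2\geq\rho^n\geq\exp\Big(-\mathcal O\Big(\frac{T\ln\kappa'}{k_*N}\Big)\Big)=\exp\Big(-\mathcal O\Big(\frac T{Nm}\Big)\Big).$$

It remains to check the two bounds on the instance. In each stage the minimizer moves by at most $2\sigma\leq r/2$, and $\rho\leq\frac12$. So $\|W^*\|\leq1$. The balls $B(p_i,r)$ are nested, so $h_i(p)=\frac\mu2\|p\|^2$ outside the unit ball. A point $W$ of norm $2$ therefore has proximal point $W/(1+\mu)$, and $\|\nabla J_i(W)\|\leq4\mu\leq1$. Hence $\|\nabla J_i(0)\|\leq1+2L\leq3LR$.
\end{proof}

\end{document}
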